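# LOCAL UNIQUENESS AND LIPSCHITZ STABILITY FOR QUASI-VARIATIONAL INEQUALITIES UNDER SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider finite-dimensional parameter-dependent quasi-variational inequalities with a $C^1$ operator and finitely many convex $C^2$ inequality constraints satisfying Slater's condition. The active gradients may be dependent, their rank may vary, and the multipliers need not be unique. We characterize when the solution is locally unique and lipschitzian with respect to the parameter together with additive perturbations of the operator and of the constraints. The criterion consists of finitely many determinant inequalities near the reference point and of a winding number condition on each two-dimensional face of the multiplier polytope. When it holds, the solution is directionally differentiable, with a piecewise linear derivative. An affine example in $\mathbb R^3$ shows that the winding condition cannot be dropped.*

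Keywords: Quasi-variational inequalities, nonunique multipliers, local uniqueness, sensitivity analysis.

## INTRODUCTION

Outrata [15] proved that the solution of a parameter-dependent quasi-variational inequality (QVI) is locally unique, lipschitzian and directionally differentiable under two hypotheses. The active constraint gradients must be linearly independent, and a certain convex hull of matrices must contain no singular matrix. The second hypothesis can be replaced by Robinson's strong regularity of the Karush-Kuhn-Tucker (KKT) system [17, 16]. This property is now well understood: see [3], the extension to conic constraints in [13], and the recent treatment of generalized Nash equilibria in [21]. However, it forces the active gradients to be independent.

Without independence, sufficient conditions for the Aubin property and for isolated calmness of QVIs are given in [14, 1]; see also [5] for the nondegenerate case. These properties do not assert uniqueness of the perturbed solutions. More is known for ordinary variational inequalities. Under constant rank assumptions, local uniqueness follows from *coherent orientation*, that is, from a common sign of finitely many determinants [12, 11]. Klatte and Kummer [7, 8] characterize lipschitzian local uniqueness for programs and variational conditions under the Mangasarian-Fromovitz condition by means of the strict graphical derivative. They also show that no criterion using only finitely many derivatives at the reference point is possible. These are the results closest to ours.

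We keep the model of [15] and assume only Slater's condition. Our aims are

(i) to give an explicit necessary and sufficient condition for the solution to be locally unique and lipschitzian when the parameter varies and the operator and the constraints are perturbed additively;

(ii) to derive directional differentiability from this condition and to compute the derivative;

(iii) to determine exactly what must be added to orientation when the constraints depend on the solution.

The answer to (iii) is one winding number for each two-dimensional face of the multiplier polytope. Faces of other dimensions cause no further obstruction. If only the original parameter varies, the criterion remains sufficient, and it is implied by the hypotheses of [15].

Several of our tools are borrowed. The reformulation of the KKT system as an equation, and the use of its degree, are due to Kojima [9]. The linearized system is of the type studied in [1]. Covering arguments for piecewise affine maps appear in [19, 10, 18], and the number four plays the same role below as in the branching number theorem of Kuhn and Löwen [10]. Two steps in the proof of Proposition 2.1 adapt arguments for column adequate matrices [2]. We use Sard's theorem, the basic properties of the Brouwer degree [4] and two facts about coverings. A proper surjective local homeomorphism of manifolds is a finite covering. The number of sheets of a connected covering is the index of the induced subgroup of the fundamental group [6, Proposition 1.32].

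DEFINITION 1: A multifunction $S$ has a *lipschitzian localization* at $\omega_0$ for $y_0\in S(\omega_0)$ if there are neighbourhoods $U$ of $\omega_0$ and $V$ of $y_0$ such that $\omega\mapsto S(\omega)\cap V$ is single-valued and lipschitzian on $U$.

Components of vectors carry lower indices, $e_i$ is the $i$-th unit vector, and $\operatorname{supp}u=\{i\mid u_i\ne0\}$. For an index set $K$, the symbols $u_K$ and $A_K$ denote the corresponding subvector and row submatrix. We write $w^+=\max\{w,0\}$ and $w^-=\min\{w,0\}$, componentwise.

## 1. THE PERTURBED PROBLEM AND PRELIMINARIES

Let $\mathcal A\subset\mathbb R^n$ be open and let $F:\mathcal A\times\mathbb R^m\to\mathbb R^m$ be of class $C^1$. Let $G=(g_1,\dots,g_s):\mathcal A\times\mathbb R^m\times\mathbb R^m\to\mathbb R^s$ be of class $C^2$, with each $g_i$ convex in the third variable. Put
$$\Gamma(x,y,q)=\{z\in\mathbb R^m\mid G(x,y,z)\le q\}.\tag{1.1}$$
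For $\omega=(x,p,q)$, let $S(\omega)$ be the set of all $y\in\Gamma(x,y,q)$ such that
$$\langle F(x,y)-p,\;z-y\rangle\ge0\quad\text{for all }z\in\Gamma(x,y,q).\tag{1.2}$$
The problem of [15] is the case $p=0$, $q=0$. We fix $\omega_0=(x_0,0,0)$ and $y_0\in S(\omega_0)$, and we call the QVI *stable* if $S$ has a lipschitzian localization at $\omega_0$ for $y_0$. Our standing assumption is

**(SL)** There is $\hat z$ with $G(x_0,y_0,\hat z)<0$.

Define
$$\hat G(x,y)=G(x,y,y),\qquad A(x,y)=\nabla_y\hat G(x,y),\qquad B(x,y)=\nabla_zG(x,y,y),$$
$$\mathcal L(x,y,\lambda)=F(x,y)+B(x,y)^T\lambda .$$
When written without arguments, $A$, $B$ and $\nabla_x\hat G$ are evaluated at $(x_0,y_0)$. The rows of $A$ and $B$ are $a_i^T$ and $b_i^T$. For an ordinary variational inequality one has $A=B$.

Slater's condition persists for $(\omega,y)$ near $(\omega_0,y_0)$. For such points, $y\in S(\omega)$ if and only if there is a *multiplier* $\lambda$ with
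$$\mathcal L(x,y,\lambda)=p,\qquad 0\le\lambda\perp q-\hat G(x,y)\ge0.\tag{1.3}$$
By convexity, (1.3) implies $\langle\lambda,q-G(x,y,\hat z)\rangle\le\langle F(x,y)-p,\hat z-y\rangle$. Hence the multipliers are uniformly bounded and the graph of $S$ is locally closed. Moreover, as $(\omega,y)\to(\omega_0,y_0)$, the multipliers approach the polytope
$$\Lambda=\{\lambda\mid\lambda\text{ is a multiplier for }(\omega_0,y_0)\}.$$
Constraints inactive at $(\omega_0,y_0)$ have no local effect on (1.3). We delete them and assume $\hat G(x_0,y_0)=0$. Put $I=\{1,\dots,s\}$.

A multiplier with support $K$ is *basic* if $B_K(x,y)$ has independent rows. By Carathéodory's theorem, a basic multiplier exists whenever (1.3) is solvable. The basic elements of $\Lambda$ are its vertices. For $K\subset I$ let $\Lambda_K=\{\lambda\in\Lambda\mid\operatorname{supp}\lambda\subset K\}$, and put
$$\mathcal K=\{K\subset I\mid\Lambda_K\neq\emptyset\},\qquad\mathcal B=\{K\in\mathcal K\mid B_K\text{ has independent rows}\}.$$
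For $K\in\mathcal K$, let $K^+$ be the largest support of an element of $\Lambda_K$. The nonempty faces of $\Lambda$, including $\Lambda$ itself, correspond bijectively to the sets $K\in\mathcal K$ with $K=K^+$. For such $K$, the affine hull of $\Lambda_K$, viewed in $\mathbb R^K$, is parallel to $\ker B_K^T$.

For an $m\times m$ matrix $M$ and $k\times m$ matrices $P,Q$ we write
$$D(M,P,Q)=\begin{bmatrix}M&Q^T\\-P&0\end{bmatrix},\qquad\nu(Q)=\sqrt{\det QQ^T},$$
with $\nu(Q)=1$ if $k=0$. For each $K\in\mathcal K$ fix an arbitrary $\lambda^K\in\Lambda_K$; there is only one choice when $K\in\mathcal B$. Put
$$M_K=\nabla_y\mathcal L(x_0,y_0,\lambda^K),\qquad D_K(x,y)=D\bigl(M_K,A_K,B_K(x,y)\bigr),\qquad D_K=D_K(x_0,y_0).$$
Here the subscript on $M$ and $D$ is only a label. Our orientation condition is the following.

**(O)** There are $\sigma\in\{-1,1\}$ and $\beta>0$ such that, for all $K\in\mathcal K$ and all $(x,y)$ near $(x_0,y_0)$,
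$$\sigma\det D_K(x,y)\ge\beta\,\nu\bigl(B_K(x,y)\bigr).\tag{1.4}$$

Both sides of (1.4) vanish when the rows of $B_K(x,y)$ are dependent. If $Q$ has independent rows, we put $\delta(M,P,Q)=\det D(M,P,Q)/\nu(Q)$.

PROPOSITION 1.1: *Consider triples $(M,P,Q)$ in which $M$ and $P$ stay in fixed bounded sets and $Q$ has independent rows.*

(a) *The function $\delta$ is lipschitzian in $(M,P)$, uniformly in $Q$. It does not change when a matrix of the form $Q^TC$ is added to $M$.*

(b) *On a family of such triples, $|\delta|$ is bounded away from zero if and only if there is $\kappa$ such that every member satisfies*
$$|v|\le\kappa\bigl(|Mv+Q^Tu|+|Pv|\bigr)\quad\text{for all }v,u.\tag{1.5}$$

*Proof*: Write $Q=(QQ^T)^{1/2}Q_0$, so that $Q_0$ has orthonormal rows. Then $\delta(M,P,Q)=\det D(M,P,Q_0)$, and replacing $Q$ by $Q_0$ does not affect (1.5). The matrices $D(M,P,Q_0)$ form a bounded set, which gives the Lipschitz property. The invariance follows by column operations.

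On a bounded set of matrices, the determinants stay away from zero exactly when the inverses exist and are bounded. This is equivalent to (1.5), because $|u|\le|Mv+Q_0^Tu|+\|M\|\,|v|$. □

We abbreviate $\Xi_K(x,y,\lambda)=(\nabla_y\mathcal L(x,y,\lambda),A_K(x,y),B_K(x,y))$. Part (a) of the next statement will take the place of a constant rank assumption.

PROPOSITION 1.2: *Let (O) hold.*

(a) *If $K\in\mathcal K$ and $\lambda,\lambda'\in\Lambda_K$, then the range of $\nabla_{(x,y)}\mathcal L(x_0,y_0,\lambda)-\nabla_{(x,y)}\mathcal L(x_0,y_0,\lambda')$ lies in $\operatorname{Im}B_{K^+}^T$.*

(b) *There are $\varepsilon,\kappa>0$ with the following property. Suppose that $|(x,y)-(x_0,y_0)|<\varepsilon$, $\operatorname{dist}(\lambda,\Lambda)<\varepsilon$, $\operatorname{supp}\lambda\subset K\subset I$, and $B_K(x,y)$ has independent rows. Then $\sigma\delta(\Xi_K(x,y,\lambda))\ge\beta/2$, and $\Xi_K(x,y,\lambda)$ satisfies (1.5).*

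*Proof*: (a) Fix $(h,v)$ and put $B(t)=B(x_0+th,y_0+tv)$. The matrix in question maps $(h,v)$ to $B'(0)^T\mu$, where $\mu=\lambda-\lambda'$. The vector $\mu$ is a linear combination of edge directions of $\Lambda_K$. It therefore suffices to prove that $B'(0)^T\mu\in\operatorname{Im}B_J^T$ when $\mu$ is the direction of an edge $\Lambda_J$, with $J=J^+\subset K^+$. In this case $\mu_J$ spans $\ker B_J^T$, and we may assume $\mu_j=1$ for some $j\in J$.

For $t\neq0$, let $Q(t)$ arise from $B_J(t)$ by replacing row $j$ with $\mu^TB(t)/t$. Then
$$\det D(M_J,A_J,B_J(t))=t\det D(M_J,A_J,Q(t)),\qquad\nu(B_J(t))=|t|\,\nu(Q(t)).$$
If $B'(0)^T\mu\notin\operatorname{Im}B_J^T$, then $Q(t)$ converges as $t\to0$ to a matrix $Q(0)$ with independent rows. Divide (1.4) by $|t|$ and let $t\to0$ from either side. This gives $\pm\sigma\det D(M_J,A_J,Q(0))\ge\beta\nu(Q(0))>0$ for both signs, which is impossible.

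(b) If the first assertion fails, it fails along a sequence $(x^k,y^k,\lambda^k)\to(x_0,y_0,\lambda)$ with $K$ fixed and $\lambda\in\Lambda_K$. Thus $K\in\mathcal K$, and by (a) we have $\nabla_y\mathcal L(x_0,y_0,\lambda)=M_K+B_K^TC$ for some $C$. Hence
$$\nabla_y\mathcal L(x^k,y^k,\lambda^k)-B_K(x^k,y^k)^TC\to M_K .$$
By Proposition 1.1(a), $\delta(\Xi_K(x^k,y^k,\lambda^k))-\delta(M_K,A_K,B_K(x^k,y^k))\to0$, which contradicts (1.4). The second assertion now follows from Proposition 1.1(b). □

*Remark*: The same argument shows that (O) does not depend on the choice of the vectors $\lambda^K$.

For a direction $\theta=(h,p,q)$, let $T(\theta)$ be the set of all $v\in\mathbb R^m$ for which there are $\lambda\in\Lambda$ and $u\in\mathbb R^s$ with
$$\begin{aligned}
&\nabla_x\mathcal L(x_0,y_0,\lambda)h+\nabla_y\mathcal L(x_0,y_0,\lambda)v+B^Tu=p,\\
&r:=q-\nabla_x\hat G\,h-Av\ge0,\\
&\lambda_ir_i=u_ir_i=0\ \text{ for all }i,\qquad u_i\ge0\ \text{ whenever }\lambda_i=0 .
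\end{aligned}\tag{1.6}$$
We call $r$ the *slack* of $v$.

PROPOSITION 1.3: (a) *If $t_k\downarrow0$, $v^k\to v$ and $y_0+t_kv^k\in S(\omega_0+t_k\theta)$, then $v\in T(\theta)$.*

(b) *If $v\in T(\theta)$, then $y_0+tv\in S(\omega_0+t\theta+o(t))$ as $t\downarrow0$.*

(c) *Let (O) hold and let $v\in T(\theta)$ have slack $r$. Then (1.6) can be satisfied with any prescribed $\lambda\in\Lambda$ orthogonal to $r$. If this $\lambda$ is a vertex, then $u$ can be chosen so that $J=\operatorname{supp}\lambda\cup\operatorname{supp}u$ belongs to $\mathcal B$. In that case $\lambda=\lambda^J$ and*
$$D_J\begin{bmatrix}v\\u_J\end{bmatrix}=\begin{bmatrix}p-\nabla_x\mathcal L(x_0,y_0,\lambda^J)h\\ \nabla_x\hat G_Jh-q_J\end{bmatrix}.\tag{1.7}$$
*Consequently $T$ has a closed graph, and each element of $T(\theta)$ is the value at $\theta$ of one of finitely many linear maps.*

*Proof*: (a) Along a subsequence, corresponding multipliers $\lambda^k$ have a common support $J$ and converge to some $\lambda\in\Lambda_J$. Expanding (1.3), we obtain $r\ge0$, $r_J=0$ and
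$$B^T(\lambda^k-\lambda)/t_k\to p-\nabla_{(x,y)}\mathcal L(x_0,y_0,\lambda)(h,v).$$
The vectors $(\lambda^k-\lambda)/t_k$ lie in the polyhedral cone $\{u\mid\operatorname{supp}u\subset J,\ u_i\ge0\text{ if }\lambda_i=0\}$. The image of this cone under $B^T$ is closed, which provides $u$.

(b) For small $t>0$ we have $0\le\lambda+tu\perp tr$. So $(y_0+tv,\lambda+tu)$ satisfies (1.3) with the parameters
$$x_0+th,\qquad\mathcal L(x_0+th,y_0+tv,\lambda+tu)=tp+o(t),\qquad\hat G(x_0+th,y_0+tv)+tr=tq+o(t).$$

(c) Let $K=\{i\mid r_i=0\}$ and let $(\lambda',u')$ satisfy (1.6). Both $\lambda$ and $\lambda'$ lie in $\Lambda_K$. By Proposition 1.2(a), the first line of (1.6) holds with $\lambda$ and a vector $u''$ that differs from $u'$ only on $K^+$. The components of $u''$ in $K\setminus K^+$ are nonnegative. Choose $\lambda^\circ\in\Lambda_K$ with support $K^+$. Since $B^T(\lambda^\circ-\lambda)=0$, the vector $u=u''+\tau(\lambda^\circ-\lambda)$ satisfies (1.6) together with $\lambda$ for large $\tau$.

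Now let $\lambda$ be a vertex. Choose an admissible $u$ with the fewest nonzero components outside $\operatorname{supp}\lambda$. A linear dependence $\mu$ among the $b_i$, $i\in J$, would involve an index outside $\operatorname{supp}\lambda$. Moving $u$ along $\mu$ or $-\mu$ until the first such component vanishes would contradict minimality. Hence $J\in\mathcal B$, and (1.7) follows.

Finally, the face $\Lambda_K$ contains a vertex, and (O) makes $D_J$ nonsingular for $J\in\mathcal B$. Thus $v$ is given by one of the linear systems (1.7). Since only vertices $\lambda$ are needed in (1.6), the graph of $T$ is a finite union of polyhedral cones. □

We next introduce a degree. Following Kojima [9], put
$$\Phi_x(y,w)=\bigl(\mathcal L(x,y,w^+),\;w^--\hat G(x,y)\bigr).$$
The substitution $w=\lambda+\hat G(x,y)-q$ identifies the solutions of (1.3) with those of $\Phi_x(y,w)=(p,-q)$.

Suppose that $y_0$ is isolated in $S(\omega_0)$. Choose a small open ball $V$ around $y_0$ whose closure contains no other point of $S(\omega_0)$. Then choose an open ball $U$ around $\omega_0$ so small that $S(\omega)\cap\partial V=\emptyset$ for $\omega\in U$. Let $\Omega\subset\mathbb R^s$ be an open ball containing all vectors $w$ that arise for $\omega\in U$ and $y\in\overline V$. For $\omega\in U$ and an open set $V'\subset V$ whose boundary misses $S(\omega)$, put
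$$\deg(\omega,V')=\deg\bigl(\Phi_x,V'\times\Omega,(p,-q)\bigr).$$
This number is locally constant in $\omega$. In particular, $\deg(\omega,V)$ is constant on $U$.

Call $y\in S(\omega)\cap V$ *simple* if it has a multiplier $\lambda$ whose support is exactly its set $K$ of active constraints, and $D(\Xi_K(x,y,\lambda))$ is nonsingular. The multiplier is then unique, $\Phi_x$ is smooth near the corresponding point, and its Jacobian determinant there is $\det D(\Xi_K(x,y,\lambda))$. If all solutions in $V'$ are simple, we therefore have
$$\deg(\omega,V')=\sum_{y\in S(\omega)\cap V'}\operatorname{sign}\det D(\Xi_K(x,y,\lambda)).\tag{1.8}$$
For fixed $x$, all solutions in $V$ are simple for almost every $(p,q)$ with $\omega\in U$. Indeed, the locally lipschitzian map $\Phi_x$ sends the hyperplanes $w_i=0$ to null sets, and Sard's theorem applies outside these hyperplanes.

PROPOSITION 1.4: *Let (O) hold. Then $y_0$ is isolated in $S(\omega_0)$. For sufficiently small $V$ and $U$ as above, put $N=\sigma\deg(\omega_0,V)$. For every $\omega\in U$, the set $S(\omega)\cap V$ is nonempty and has at most $N$ points, and it has exactly $N$ points if all of them are simple. The map $\omega\mapsto S(\omega)\cap V$ is lipschitzian on $U$ in the Hausdorff metric.*

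*Proof*: We first show that there is $L>0$ such that each point $(\omega,y)$ of the graph of $S$ near $(\omega_0,y_0)$ has a neighbourhood in which
$$y'\in S(\omega')\ \Longrightarrow\ |y'-y|\le L|\omega'-\omega|.\tag{1.9}$$
Suppose that $(\omega^k,y^k)\to(\omega,y)$ within the graph and that $t_k:=|y^k-y|>L|\omega^k-\omega|$. Along a subsequence, basic multipliers $\lambda^k$ have a common support $K$ and converge to a multiplier $\lambda$ for $(\omega,y)$. Then $\hat G_K(x,y)=q_K$ and
$$p^k-p=\mathcal L(x^k,y^k,\lambda^k)-\mathcal L(x,y,\lambda^k)+B_K(x,y)^T(\lambda^k-\lambda)_K .$$
This identity shows that its last term is $O(t_k)$. As the matrix $B_K(x,y)$ is fixed, this term can be written as $B_K(x,y)^Tu^k$ with $u^k=O(t_k)$, and hence as $B_K(x^k,y^k)^Tu^k+o(t_k)$. Consequently,
$$\begin{aligned}
\nabla_y\mathcal L(x^k,y^k,\lambda^k)(y^k-y)+B_K(x^k,y^k)^Tu^k&=p^k-p-\nabla_x\mathcal L(x,y,\lambda)(x^k-x)+o(t_k),\\
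A_K(x^k,y^k)(y^k-y)&=q^k_K-q_K-\nabla_x\hat G_K(x,y)(x^k-x)+o(t_k).
\end{aligned}$$
Proposition 1.2(b) yields $t_k\le\kappa C|\omega^k-\omega|+o(t_k)$, where $C$ depends only on local bounds for $\nabla_x\mathcal L$ and $\nabla_x\hat G$. For $L>\kappa C$ this is a contradiction. Thus (1.9) holds, and all nearby solutions are isolated.

Now let $\omega\in U$ and $y\in S(\omega)\cap V$. Let $V'\subset V$ be an open ball around $y$ whose closure contains no other solution. Take a basic multiplier with support $K$, and increase all $q_i$, $i\notin K$, slightly. By Proposition 1.2(b), $y$ becomes a simple solution. By the inverse function theorem, $V'$ contains a solution for an open set of pairs $(p',q')$ arbitrarily close to $(p,q)$. For almost every such pair all solutions are simple, and every term in (1.8) equals $\sigma$. Hence $\sigma\deg(\omega,V')\ge1$.

Applied at $(\omega_0,y_0)$, this gives $N\ge1$, so $S(\omega)\cap V\ne\emptyset$ on $U$. Additivity of the degree bounds the number of solutions by $N$, and (1.8) gives equality when they are all simple.

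Finally, fix $\omega\in U$ and let $\omega'\to\omega$. Every point of $S(\omega')\cap V$ is close to a point of $S(\omega)\cap V$, by closedness. The converse holds because the local degrees are nonzero. By (1.9), the Hausdorff distance of the two sets is at most $L|\omega'-\omega|$ for $\omega'$ near $\omega$. This bound holds at every point of the convex set $U$, so it extends along segments to all pairs of points of $U$. □

## 2. LOCAL UNIQUENESS AND DIRECTIONAL DIFFERENTIABILITY

It remains to decide when $N=1$. Assume (O) for the moment, and let $K\in\mathcal K$. If we retain only the constraints in $K$, we obtain a QVI that has the solution $y_0$, has the multiplier polytope $\Lambda_K$, and satisfies (SL) and (O). For $(p,q)\in\mathbb R^m\times\mathbb R^K$, let $T_K(p,q)$ be the solution set of its system (1.6) with $h=0$.

By Propositions 1.4 and 1.3(a), $T_K$ has nonempty values. By Proposition 1.3(c), $T_K(0,0)=\{0\}$, and $T_K$ is continuous if it is single-valued. Directly from (1.6), for $J\subset K$ in $\mathcal K$,
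$$\text{if }q-A_Kv\text{ is positive on }K\setminus J,\ \text{ then }\ v\in T_K(p,q)\iff v\in T_J(p,q_J).\tag{2.1}$$

Now let $K=K^+$ and $d=\dim\Lambda_K$. Using a multiplier with support $K$ and Proposition 1.2(a), we see that $v$ is an element of $T_K(p,q)$ with zero slack exactly when
$$p=M_Kv+B_K^Tu,\qquad q=A_Kv\quad\text{for some }u\in\mathbb R^K.\tag{2.2}$$
Since $T_K(0,0)=\{0\}$, it follows that
$$\ker D_K=\{0\}\times\ker B_K^T,\qquad\dim\ker D_K=d.\tag{2.3}$$
Thus the pairs $(p,q)$ of the form (2.2) make up a subspace $W_K$ of codimension $d$. Let the columns of a matrix $Z$ form a basis of $\ker D_K^T$. For $i\in K$, let $c_i\in\mathbb R^d$ be the row of $Z$ that belongs to constraint $i$. The map $\Pi(p,q)=Z^T(-p,q)$ is onto $\mathbb R^d$, has kernel $W_K$, and satisfies $\Pi(0,e_i)=c_i$.

Suppose that $d=2$. List the edges $\mathcal E_1,\dots,\mathcal E_l$ of the polygon $\Lambda_K$ in cyclic order. For each $k$ choose $i_k\in K$ such that $\lambda_{i_k}=0$ on $\mathcal E_k$. Let $\gamma_K$ be the closed polygonal line in $\mathbb R^2$ through
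$$c_{i_1},\ c_{i_2},\ \dots,\ c_{i_l},\ c_{i_1}.$$
We shall see that $\gamma_K$ avoids the origin, and that the absolute value $N_K$ of its winding number about the origin is positive and independent of all choices. Our second condition, which is meaningful under (O), is

**(W)** $N_K=1$ for every two-dimensional face $\Lambda_K$ of $\Lambda$, where $K=K^+$.

THEOREM 2.1: *Under (SL), the following statements are equivalent:*

(i) *the QVI is stable;*

(ii) *conditions (O) and (W) hold;*

(iii) *condition (O) holds and $T(0,p,q)$ is a singleton for all $(p,q)$.*

*If (O) holds and (W) fails, there are a neighbourhood $V$ of $y_0$ and an integer $N\ge2$ such that, for each $x$ near $x_0$ and almost every small $(p,q)$, the QVI has exactly $N$ solutions in $V$.*

The main step of the proof is the following statement.

PROPOSITION 2.1: *Let (O) hold.*

(a) *If $K=K^+$ and $\dim\Lambda_K=2$, then $\gamma_K$ avoids the origin, and $T_K(p,q)$ has exactly $N_K$ elements for every $(p,q)\notin W_K$.*

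(b) *The map $T_I$ is single-valued if and only if (W) holds.*

*Proof*: Fix $K\in\mathcal K$ and suppose that
$$T_J\text{ is single-valued for all }J\in\mathcal K\text{ with }J\subsetneq K.\tag{2.4}$$
In Steps 1 to 4 we determine the number of elements of $T_K(p,q)$ under this hypothesis.

*Step 1: if $K\ne K^+$, then $T_K$ is single-valued.* Take $i\in K\setminus K^+$ and put $K'=K\setminus\{i\}$, so that $\Lambda_{K'}=\Lambda_K$. Fix $(p,q)$ and define
$$v(t)=T_{K'}(p-tb_i,q_{K'}),\qquad\rho(t)=q_i-\langle a_i,v(t)\rangle .$$
Each element of $T_K(p,q)$ equals $v(t)$ for some $t$, namely $t=u_i$, with
$$t\ge0,\qquad\rho(t)\ge0,\qquad t\rho(t)=0.\tag{2.5}$$
By Proposition 1.3(c), $v(\cdot)$ is continuous and piecewise affine. On each piece its slope $v'$ satisfies $D_J(v',u')=(-b_i,0)$ for some $u'$ and some $J\in\mathcal B$ with $J\subset K'$.

If $b_i\in\operatorname{Im}B_J^T$, then $v'=0$, because $D_J$ is nonsingular. Otherwise $J'=J\cup\{i\}$ belongs to $\mathcal B$, $\lambda^{J'}=\lambda^J$, and
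$$D_{J'}(v',u',1)=(0,0,-\langle a_i,v'\rangle).$$
Cramer's rule and (O) then give
$$\rho'=-\langle a_i,v'\rangle=\det D_{J'}/\det D_J>0 .$$
So $\rho$ is nondecreasing, and $v$ is constant on every interval on which $\rho$ is constant. If $t_1<t_2$ both satisfy (2.5), then $0\le\rho(t_1)\le\rho(t_2)=0$, and hence $v(t_1)=v(t_2)$.

From now on let $K=K^+$ and $d=\dim\Lambda_K$. If $d=0$, the only multiplier has support $K$. Every slack then vanishes, and $T_K$ is single-valued by (2.2) and (2.3). So let $d\ge1$.

*Step 2: an element of $T_K(p,q)$ has zero slack if and only if $(p,q)\in W_K$.* Every nonzero slack lies in the set
$$\mathcal R=\bigcup_{\lambda\text{ vertex of }\Lambda_K}\mathcal R_\lambda,\qquad\mathcal R_\lambda=\{r\in\mathbb R^K\mid r\ge0,\ r\ne0,\ r\perp\lambda_K\}.$$
If $v\in T_K(p,q)$ has slack $r$, then $(p,q-r)\in W_K$ by Proposition 1.2(a). It therefore suffices to show that $(0,r)\notin W_K$ for $r\in\mathcal R$.

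Suppose that $r\in\mathcal R_\lambda$ and $(0,r)\in W_K$. By (2.2) there is $v\in T_K(0,r)$ with zero slack, that is, with $A_Kv=r$. Apply Proposition 1.3(c) with the vertex $\lambda$. We obtain $J\in\mathcal B$ with $\operatorname{supp}\lambda\subset J\subset K$ and $v\in T_J(0,r_J)$. We also have $0\in T_J(0,r_J)$, with multiplier $\lambda$, $u=0$ and slack $r_J$. Since $d\ge1$, we have $K\notin\mathcal B$ and so $J\neq K$. By (2.4), $v=0$. Thus $r=0$, a contradiction.

In particular, by (2.2) and (2.3), $T_K$ is single-valued on $W_K$.

*Step 3: a covering.* Put
$$Y=(\mathbb R^m\times\mathbb R^K)\setminus W_K,\qquad X=\{(p,q,v)\mid(p,q)\in Y,\ v\in T_K(p,q)\}.$$
The projection $X\to Y$ is onto, and it is proper by Proposition 1.3(c). At any point of $X$, the zero set $J$ of the slack belongs to $\mathcal K$, and $J\ne K$ by Step 2. By (2.1) and (2.4), $X$ coincides near this point with the graph of the continuous map $(p,q)\mapsto T_J(p,q_J)$. So the projection is a local homeomorphism, and hence a finite covering.

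For $(p,q,v)\in X$ with slack $r$, consider the points
$$(\tau p,\ r+\tau A_Kv,\ \tau v),\qquad0\le\tau\le1.$$
They satisfy (1.6), with $u$ replaced by $\tau u$, and have the same slack $r\neq0$. By Step 2 they lie in $X$. This defines a deformation retraction of $X$ onto $\{0\}\times\mathcal R\times\{0\}$.

*Step 4: the number of sheets.* Each set $\mathcal R_\lambda$ is convex. It is nonempty because a vertex of $\Lambda_K$ cannot have support $K$.

If $d=1$, then $\mathcal R$, and hence $X$, has at most two components. The base $Y$ consists of two open half-spaces. Over each of them the covering is trivial and has at least one sheet. So it has exactly one sheet over each.

If $d\ge2$, every edge of $\Lambda_K$ is a proper face, so some coordinate in $K$ vanishes on it. Thus $\mathcal R_\lambda\cap\mathcal R_{\lambda'}\ne\emptyset$ for adjacent vertices $\lambda,\lambda'$. The edge graph of a polytope is connected, so $\mathcal R$ and $X$ are connected. Moreover, $\Pi:Y\to\mathbb R^d\setminus\{0\}$ is a homotopy equivalence. For $d\ge3$ the base is therefore simply connected, and there is exactly one sheet.

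Let $d=2$. If a coordinate $\lambda_i$, $i\in K$, vanishes somewhere on $\Lambda_K$, its zero set is a vertex or an edge. Choose an edge $\mathcal E_{k(i)}$ containing this zero set; necessarily $k(i_k)=k$. For $r\in\mathcal R$ put
$$\tilde r=\sum_{i\in\operatorname{supp}r}r_i\,e_{i_{k(i)}}.$$
If $r\in\mathcal R_\lambda$, then $\lambda\in\mathcal E_{k(i)}$ for all $i\in\operatorname{supp}r$, and so $\tilde r\in\mathcal R_\lambda$. Move $r$ to $\tilde r$ along a segment, and then rescale. This deformation retracts $\mathcal R$ onto the set of its elements that are supported in $\{i_1,\dots,i_l\}$ and have component sum one.

Two distinct edges of a polygon meet exactly when they are consecutive, and three distinct edges have no common point. The retract is therefore the simple closed polygonal line through $e_{i_1},\dots,e_{i_l}$. Hence this loop generates the fundamental group of $X$. Its image under the projection to $Y$, followed by $\Pi$, is $\gamma_K$, which thus avoids the origin. The number of sheets is the index of $N_K\mathbb Z$ in $\mathbb Z$. As this number is finite, $N_K\ge1$ and there are $N_K$ sheets.

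*Step 5: induction.* By induction on $|K|$, Steps 1 to 4 show that $T_K$ is single-valued whenever $\dim\Lambda_K\le1$. If $K=K^+$ and $\dim\Lambda_K=2$, then every $J\in\mathcal K$ with $J\subsetneq K$ has $\dim\Lambda_J\le1$. So (2.4) holds for this $K$, and (a) follows.

If (W) holds, the same induction shows that every $T_K$, $K\in\mathcal K$, is single-valued. Conversely, suppose that $N_K\ge2$ for some two-dimensional face. By (a), some set $T_K(p,q)$ has two elements. Extend $q$ by large components outside $K$. By (2.1), both elements belong to the corresponding value of $T_I$. □

*Proof of Theorem 2.1*: The equivalence of (ii) and (iii) is Proposition 2.1(b).

(i) ⇒ (iii). Let $\hat S$ be the localization and $L$ its Lipschitz constant. Choose $U$ and $V$ in the definition of the degree so that $S(\omega)\cap V=\{\hat S(\omega)\}$ on $U$.

Let $K\in\mathcal K$, and let $(x,y)$ be a point near $(x_0,y_0)$ at which $B_K(x,y)$ has independent rows. Such data exist because $\mathcal B\neq\emptyset$. For small $\tau>0$ put
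$$\lambda=\lambda^K+\tau\sum_{i\in K}e_i,\qquad p=\mathcal L(x,y,\lambda),\qquad q=\hat G(x,y)+\tau\sum_{i\notin K}e_i .$$
Then $y=\hat S(x,p,q)$. Take any $v$, and any $u$ supported in $K$. For small $t$, the pair $(y+tv,\lambda+tu)$ satisfies (1.3) once $p$ is replaced by $\mathcal L(x,y+tv,\lambda+tu)$ and $q_K$ by $\hat G_K(x,y+tv)$. Apply the Lipschitz estimate for $\hat S$, divide by $|t|$, and let $t\to0$. This shows that $\Xi_K(x,y,\lambda)$ satisfies (1.5) with $\kappa=L$.

By Proposition 1.1(b), $|\delta(\Xi_K(x,y,\lambda))|\ge2\beta$ for some $\beta>0$ independent of $K,x,y,\tau$. In particular $y$ is simple. It is the only solution in $V$, so by (1.8) the sign of this determinant is the fixed number $\sigma=\deg(\omega_0,V)$. For $(x,y)$ close to $(x_0,y_0)$ and $\tau$ small, Proposition 1.1(a) allows us to replace the first two entries of $\Xi_K$ by $M_K$ and $A_K$ with an error of at most $\beta$. This proves (O).

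For every $\theta$, the Lipschitz property and Proposition 1.3(a) show that $T(\theta)\neq\emptyset$. For any $v\in T(\theta)$, the Lipschitz property and Proposition 1.3(b) give
$$\hat S(\omega_0+t\theta)=y_0+tv+o(t)\qquad(t\downarrow0).\tag{2.6}$$
Hence $T(\theta)$ is a singleton.

(iii) ⇒ (i). By Proposition 1.4, it suffices to show that $N=1$. By avoiding finitely many proper subspaces, choose $(p,q)$ with two properties:

- for $J\in\mathcal K\setminus\mathcal B$, the vector $(p,-q_J)$ is not in the range of the singular matrix $D_J$;
- for $J\in\mathcal B$, the solution of $D_J(v,u_J)=(p,-q_J)$ has no zero component in $u_J$.

Let $T(0,p,q)=\{v\}$, and let $J\in\mathcal K$ be the zero set of the slack of $v$. By Proposition 1.3(c), (1.6) holds with $\lambda^J$ and some $u$, so $D_J(v,u_J)=(p,-q_J)$. Hence $J\in\mathcal B$, and $u_i>0$ for all $i\in J$ with $\lambda^J_i=0$.

For small $t>0$, choose any $y_t\in S(x_0,tp,tq)\cap V$ and a corresponding multiplier $\lambda_t$. Propositions 1.4 and 1.3(a) give $y_t=y_0+tv+o(t)$. So the constraints outside $J$ are inactive, and $\lambda_t\to\lambda^J$. As $B_J$ has independent rows, expanding (1.3) gives $\lambda_t=\lambda^J+tu+o(t)$. Thus $\operatorname{supp}\lambda_t=J$ for small $t$, and $y_t$ is simple.

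The pair $(y_t,(\lambda_t)_J)$ solves the smooth system
$$\mathcal L(x_0,y,\lambda)=tp,\qquad\hat G_J(x_0,y)=tq_J,$$
in which $\lambda$ vanishes outside $J$. Since $D_J$ is nonsingular, this system has at most one solution near $(y_0,\lambda^J_J)$. So for small $t$, the set $S(x_0,tp,tq)\cap V$ consists of one simple solution, and $N=1$.

Finally, if (O) holds and (W) fails, the QVI is not stable. Then $N\geq2$ in Proposition 1.4, which gives the last assertion. ■

*Remark*: The hypotheses of [15, Theorem 2.1] involve no derivatives with respect to the parameter, so they remain valid when $(p,q)$ is appended to $x$. They therefore imply (i), and hence (ii).

EXAMPLE 2.1: Let $m=3$ and $\alpha=2\pi/5$, and take the indices $j$ modulo $5$. With no dependence on $x$, put
$$b_j=(\cos j\alpha,\ \sin j\alpha,\ 1),\qquad a_j=b_{2j},$$
$$F(y)=y-(0,0,1),\qquad g_j(y,z)=\langle b_j,z-y\rangle+\langle a_j,y\rangle .$$
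Then $y_0=0$ is a solution, and (SL) holds with $\hat z=(0,0,-1)$. The multipliers are the nonnegative vectors of the form
$$\lambda_j=\tfrac15+\eta_1\cos2j\alpha+\eta_2\sin2j\alpha .$$
They form a regular pentagon whose consecutive edges are given by $\lambda_j=0$ for $j=0,3,1,4,2$.

The family $\mathcal B$ consists of the five sets $K=I\setminus\{j,j+3\}$. For these, $\det D_K=\det A_K\det B_K\ne0$. The five determinants coincide, because a shift of the indices rotates both the $a_j$ and the $b_j$ about the third axis. All other sets in $\mathcal K$ have at least four elements, so both sides of (1.4) vanish for them. Thus (O) holds.

Here $\ker D_I^T=\{0\}\times\ker A^T$, and we may take $c_j=(\cos j\alpha,\sin j\alpha)$. The line through $c_0,c_3,c_1,c_4,c_2$ is a pentagram. So $N_I=2$, and the QVI is not stable.

This can also be checked directly. Let $p=0$, $q_0=t(1-\cos\alpha)$ and $q_j=0$ for $j\ne0$, with $t>0$ small. Then $y=0$ is a solution, with any multiplier from the edge $\lambda_0=0$. The point $y=t(1,0,-\cos\alpha)$ is feasible, with active set $\{0,2,3\}$. It is a second solution, because $(0,0,1)$ is interior to the cone generated by $b_0,b_2,b_3$.

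In this example the data are affine and $F$ is strongly monotone. By Proposition 1.4, $S$ has the Aubin property. Hence neither the sufficiency of coherent orientation [12, 11] nor the implication from the Aubin property to local uniqueness [3, 13] extends to the solution maps of QVIs under (SL).

We now turn to the derivative.

THEOREM 2.2: *Let (SL), (O) and (W) hold. Then the localization $\hat S$ is directionally differentiable at every point near $\omega_0$, and*
$$\hat S(\omega_0+\theta)=y_0+\hat S'(\omega_0;\theta)+o(|\theta|).$$
*The derivative $\hat S'(\omega_0;\theta)$ is the unique solution $v$ of (1.6), and it is piecewise linear in $\theta$. For each $\theta$ there is $J\in\mathcal B$ for which the solution $(v,u_J)$ of (1.7) satisfies*
$$q-\nabla_x\hat G\,h-Av\ge0,\qquad u_i\ge0\ \text{ for }i\in J\setminus\operatorname{supp}\lambda^J,$$
*and every such $J$ yields $v=\hat S'(\omega_0;\theta)$.*

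*Proof*: The QVI is stable by Theorem 2.1. Formula (2.6) identifies the directional derivative at $\omega_0$ with $T(\theta)$. The difference quotients are lipschitzian in $\theta$ with a common constant, so they converge uniformly on the unit sphere. This gives the remainder estimate. The description by sets $J\in\mathcal B$ follows from Proposition 1.3(c) and the definition of $T$.

At a nearby point $(x_1,p_1,q_1)$, the QVI with data $F-p_1$ and $G-q_1$ again satisfies (SL) and is stable. Hence (2.6) applies there as well. ■

EXAMPLE 2.2: Let $m=2$, $n=1$, $x_0=0$, $y_0=0$, and
$$F(x,y)=y-e_1,\qquad g_{1,2}(x,y,z)=z_1\pm(x^2z_2+y_2).$$
Condition (SL) holds with $\hat z=-e_1$. The rows of $B(x,y)$ are $(1,\pm x^2)$, so both linear independence and constant rank fail. The polytope $\Lambda$ is the segment $\lambda\geq0$, $\lambda_1+\lambda_2=1$, so (W) holds trivially.

For $K=\{1\}$ and $K=\{2\}$ we have $\det D_K(x,y)=1+x^2$ and $\nu(B_K(x,y))=\sqrt{1+x^4}$. For $K=\{1,2\}$ these quantities are $4x^2$ and $2x^2$. Thus (O) holds and the QVI is stable. System (1.6) gives
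$$\hat S'(\omega_0;h,p,q)=\bigl(\min\{q_1-p_2,\ q_2+p_2\},\ p_2\bigr).$$

The method of [15] rests on the Lipschitz continuity of $(x,y)\mapsto\operatorname{Proj}_{\Gamma(x,y,0)}(y-F(x,y))$. Here this projection equals $(0,-y_2/x^2)$ for $x\ne0$ and $|y_2|\le x^4$, so it is not lipschitzian near the reference point.

If $x^2$ is replaced by $x^k$, $k\geq1$, the two quantities for $K=\{1,2\}$ become $4x^k$ and $2|x|^k$. The QVI is then stable exactly for even $k$. So, as in [8], no criterion based on a fixed finite number of derivatives at $(x_0,y_0)$ can replace (O).

## 3. BLOCK CONSTRAINTS AND IMPLICIT COMPLEMENTARITY PROBLEMS

We first describe situations in which (W) can be omitted. The block structure in (b) occurs in generalized Nash games, where each block is the strategy of one player.

PROPOSITION 3.1: *Under (SL), stability is equivalent to (O) in each of the following cases:*

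(a) *every two-dimensional face of $\Lambda$ has at most four edges;*

(b) *$z$ splits into blocks, each $g_i$ depends on $z$ through one block only, and each block has dimension at most two or occurs in at most four active constraints;*

(c) *$A=B$ at the reference point.*

*Proof*: By Theorem 2.1, we have to derive (W) from (O).

(a) Each of the $l$ segments of $\gamma_K$ avoids the origin, and so subtends an angle smaller than $\pi$. Hence $1\le N_K<l/2$, which gives $N_K=1$ for $l\le4$.

(b) The polytope $\Lambda$ is a product with one factor for each block. A two-dimensional face of $\Lambda$ is therefore a parallelogram or a copy of a two-dimensional face of one factor. In the second case, let $J$ be the support of that face within its block. The face has at most $|J|$ edges, and $|J|=\operatorname{rank}B_J+2$. Either assumption on the block gives $|J|\le4$, so (a) applies.

(c) Let $K=K^+$ and $\dim\Lambda_K=2$. The space $\{0\}\times\ker B_K^T$ lies in $\ker D_K^T$, and by (2.3) it equals this kernel. So $\Lambda_K$ is affinely isomorphic to
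$$\{\eta\in\mathbb R^2\mid\lambda^K_i+\langle c_i,\eta\rangle\ge0,\ i\in K\}.$$
The vectors $c_{i_k}$ are inner normals to the consecutive edges of this convex polygon. They go around the origin exactly once. □

By (b) with a single block, (O) implies stability whenever $m\le2$ or $s\le4$. Example 2.1 is thus minimal in both the dimension and the number of constraints.

Condition (O) simplifies under a weak constant rank assumption.

PROPOSITION 3.2: *Let (SL) hold. Suppose that for each $K\in\mathcal K\setminus\mathcal B$ the rows of $B_K(x,y)$ remain dependent near $(x_0,y_0)$. Then the QVI is stable if and only if the numbers $\det D_K$, $K\in\mathcal B$, have the same nonzero sign and (W) holds. In that case $\hat S$ is locally a continuous selection of finitely many $C^1$ maps.*

*Proof*: For $K\in\mathcal K\setminus\mathcal B$, both sides of (1.4) vanish near $(x_0,y_0)$. For $K\in\mathcal B$, continuity shows that (1.4) holds locally with some $\beta>0$ exactly when $\sigma\det D_K>0$. Theorem 2.1 now gives the equivalence.

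The support $K$ of a basic multiplier of a nearby solution belongs to $\mathcal K$, and by the assumption it belongs to $\mathcal B$. This multiplier is therefore close to $\lambda^K$. So the solution lies on the $C^1$ branch that the implicit function theorem defines from $\mathcal L=p$, $\hat G_K=q_K$, $\lambda_{I\setminus K}=0$. □

When the active gradients are independent, $\Lambda$ is a point. Proposition 3.2 then reduces to the classical determinant test for strong regularity of the KKT system [17, 9].

EXAMPLE 3.1: Let the constraints be $g_{jk}(x,y,z)=\varphi_{jk}(x,y)-z_j$ for $k=1,\dots,k_j$. For $p=0$ and $q=0$, the QVI is the implicit complementarity problem with several obstacles
$$\min\{F_j(x,y),\ y_j-\varphi_{j1}(x,y),\ \dots,\ y_j-\varphi_{jk_j}(x,y)\}=0,\qquad j=1,\dots,m.\tag{3.1}$$
The case $k_j=1$ is treated in [15, Section 3]. Condition (SL) holds automatically, $B$ is constant, and the blocks are one-dimensional. So Propositions 3.1 and 3.2 both apply.

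A set $K$ belongs to $\mathcal B$ exactly when it contains at most one active obstacle for each $j$, and contains one whenever $F_j(x_0,y_0)>0$. Let $P$ be the matrix whose row $j$ is $e_j^T-\nabla_y\varphi_{jk}(x_0,y_0)$ if $(j,k)\in K$, and $\nabla_yF_j(x_0,y_0)$ otherwise. Interchanging $|K|$ pairs of rows makes $D_K$ block triangular, with $P$ and minus the unit matrix of order $|K|$ on the diagonal. Hence $\det D_K=\det P$.

The problem is therefore stable if and only if the following determinants all have the same nonzero sign: for each $j$, choose one of the functions attaining the minimum in (3.1) at $(x_0,y_0)$, and take its $y$-gradient as row $j$. This recovers the determinant criterion known for vertical complementarity problems [20].

## CONCLUSION

Under Slater's condition, stability of a QVI separates into two requirements. The inequalities (O) ensure that the local solution set is nonempty, finite and lipschitzian. The winding numbers then decide whether it is a single point. They are computed from derivatives at the reference point, and only two-dimensional faces with at least five edges need to be examined. Directional differentiability requires no further hypothesis.

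The necessity of the criterion relies on the perturbations $p$ and $q$. For a particular parametrization by $x$ alone, the solution may be locally unique and lipschitzian even though the criterion fails. We have not characterized that situation, nor have we treated constraint systems without a Slater point.
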